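\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Degraded Poisson Wiretap Channel:\\ A Short Proof by Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laourine and Wagner determined the secrecy capacity of the degraded, peak-limited, continuous-time Poisson wiretap channel. We give a short, self-contained proof of their theorem, including the case of zero dark current. Both directions compare the channel output with the response to a constant input. For achievability, we use explicit on-off waveforms that are exactly independent as functions of time. One conditional-mean identity for their likelihood ratios makes both the error probability and the unnormalized leakage decay exponentially. For the converse, the data processing inequality reduces the problem to the relative entropy between two Poisson processes with deterministic rates. The proof needs no filtering, martingales, information--estimation formulas or discrete-time approximation, and it invokes no coding theorem. The same estimates recover the rate-equivocation region of this channel.
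\end{abstract}

\section{Introduction}
A transmitter can keep a message secret without a key if the eavesdropper's channel is worse than the intended receiver's. Wyner \cite{Wyner1} found the largest rate at which this is possible, the secrecy capacity, for degraded discrete memoryless channels. Csisz\'ar and K\"orner \cite{CK} removed the degradedness assumption.

Optical links with photon-counting receivers are modeled instead by the continuous-time Poisson channel. Kabanov \cite{Kabanov} and Davis \cite{Davis} computed its capacity with point-process martingales. Wyner \cite{Wyner2} later gave explicit optimal codes, as well as a reduction to a binary discrete-time channel.

Laourine and Wagner \cite{LW} obtained the secrecy capacity of the degraded Poisson wiretap channel under a peak constraint. Their direct part applies Wyner's error analysis to both receivers and combines it with Kabanov's bound on mutual information. Their converse introduces an intermediate receiver. It treats added dark current through the filtering formula for mutual information, and thinning through a separate subadditivity argument. They give a second converse based on the derivative formulas of \cite{Guo}.

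Shende and Wagner \cite{SW} extended the result to the larger class of more capable Poisson channels. They keep the direct part of \cite{LW} and develop further stochastic calculus, including a continuous-time Csisz\'ar sum identity. Han, Endo and Sasaki \cite{HES} studied the degraded channel through the binary approximation and obtained reliability and secrecy exponents by random coding. A converse for arbitrary waveforms along that route would also need the approximation to lose nothing. As noted in \cite{SW}, it is not clear how Wyner's reduction extends to the wiretap setting.

This paper proves the theorem of \cite{LW} using only the density of a Poisson process with a deterministic rate and the basic rules of information theory. All densities are taken with respect to the output law of a \emph{constant} input. There are two steps.

\begin{itemize}
\item We modify Wyner's code so that the waveforms are exactly independent random variables on the probability space $[0,T]$. When waveform $i$ is sent, the likelihood ratios at either receiver then satisfy $\E[L_j\mid L_i]=1$ for $j\ne i$. Markov's inequality turns this identity into reliability, and Jensen's inequality turns it into secrecy.
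\item At each receiver, the mean relative entropy from the constant-input law exceeds the information about the message by two nonnegative terms. Degradation can only decrease these terms. They can therefore be dropped when the two receivers are compared, so we never compute the output law of a code or an estimate of its input.
\end{itemize}

The second step is easy to see on the infinite-bandwidth Gaussian channel, the introductory example of \cite{LW}. In white noise of one-sided spectral density $N$, a waveform of energy $PT$ produces an output at relative entropy $PT/N$ from pure noise. Subtracting the values for $N=N_1$ and $N=N_1+N_2$ gives $P/N_1-P/(N_1+N_2)$ per unit time, which is the secrecy capacity of that channel.

The ingredients have precedents. The code is a product-measure version of the one in \cite{Wyner2}, and it is split into subcodes as in \cite{Wyner1,LW}. The error estimate is the usual truncated union bound \cite{Gallager,PPV}. The leakage estimate is the resolvability argument of Hayashi \cite{Hayashi1,Hayashi2}; see also \cite{HK}. Both are normally averaged over random codebooks, whereas here they hold for one explicit code. Bounding information through a reference output law is the duality method. It has been applied to discrete-time wiretap channels \cite{HTW,SR} and, without an eavesdropper, to continuous-time Poisson channels (see, e.g., \cite{Li}). The form used here is a tangent inequality for the functional $I(X;Y)-I(X;Z)$, whose concavity is known \cite{vanDijk}. Our contribution is to fit these ideas together into an elementary proof that works directly in continuous time.

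Section II states the theorem, and Sections III and IV prove its two directions. Section V, which is not needed for the theorem, deduces the rate-equivocation region. Section VI discusses the scope of the argument.

\section{Problem and Result Statement}
An input waveform is a measurable function $x:[0,T]\to[0,1]$. The legitimate receiver is labeled $y$ and the eavesdropper $z$. Given $x$, receiver $u\in\{y,z\}$ observes a Poisson process on $[0,T]$ with rate $a_u(x(t))$, where
\[
a_u(\xi)=A_u\xi+\lambda_u,\qquad A_u>0,\quad \lambda_u\ge0 .
\]
We denote its law by $P^u_x$, and by $P^u_\alpha$ when $x$ is the constant $\alpha$. The letters $X,Y,Z$ stand for the entire input and output paths. Logarithms are natural, $0\ln0=0$ and $0^0=1$.

As in \cite{LW}, we assume throughout that
\begin{equation}\label{degraded}
A_y\ge A_z,\qquad \frac{\lambda_y}{A_y}\le\frac{\lambda_z}{A_z},
\end{equation}
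with at least one inequality strict. (If both are equalities, the channels coincide and Fano's inequality shows that the secrecy capacity is zero.)

\begin{lemma}[Lapidoth, Telatar and Urbanke \cite{LTU}]\label{lem:deg}
There is a random transformation, not depending on $x$, that carries $P^y_x$ to $P^z_x$ for every waveform $x$.
\end{lemma}
\begin{IEEEproof}
Keep each arrival independently with probability $A_z/A_y$, and add an independent Poisson process of rate $\lambda_z-\lambda_yA_z/A_y\ge0$. The result is Poisson with rate $A_zx(t)+\lambda_z$.
\end{IEEEproof}

An $(M,T)$ code consists of a randomized encoder and a decoder. The encoder maps a message $U$, uniform on $\{1,\dots,M\}$, to a jointly measurable random waveform $X$. The decoder estimates $U$ from $Y$, with average error probability $P_e$.

\begin{definition}
A rate $R_s$ is \emph{achievable} if, for each $\epsilon>0$ and every large enough $T$, some $(M,T)$ code satisfies
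\begin{equation}\label{def}
\frac{\ln M}{T}\ge R_s-\epsilon,\qquad P_e\le\epsilon,\qquad \frac1T I(U;Z)\le\epsilon .
\end{equation}
The \emph{secrecy capacity} is the supremum of such rates.
\end{definition}

\begin{theorem}[Laourine and Wagner \cite{LW}]\label{thm:main}
Under \eqref{degraded}, with at least one inequality strict, the secrecy capacity equals
\begin{equation}\label{Cs}
C_s=\alpha^*(A_y-A_z)+\ln\frac{\lambda_y^{\lambda_y}}{\lambda_z^{\lambda_z}}
+\ln\frac{(A_z\alpha^*+\lambda_z)^{\lambda_z}}{(A_y\alpha^*+\lambda_y)^{\lambda_y}},
\end{equation}
where $\alpha^*$ is the only solution in $[0,1]$ of
\begin{equation}\label{alpha}
\frac{(A_y\alpha+\lambda_y)^{A_y}}{(A_z\alpha+\lambda_z)^{A_z}}
=e^{A_z-A_y}\,\frac{(A_y+\lambda_y)^{A_y+\lambda_y}}{(A_z+\lambda_z)^{A_z+\lambda_z}}\,
\frac{\lambda_z^{\lambda_z}}{\lambda_y^{\lambda_y}} .
\end{equation}
At $\alpha=0$ the left side is understood as its limit.
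\end{theorem}

\textbf{The formula as a maximum:} Put $\phi_u=a_u\ln a_u$ and $K=\phi_y-\phi_z$, and define
\begin{align*}
R_u(\alpha)&=\alpha\phi_u(1)+(1-\alpha)\phi_u(0)-\phi_u(\alpha),\\
G(\alpha)&=R_y(\alpha)-R_z(\alpha)=\alpha K(1)+(1-\alpha)K(0)-K(\alpha).
\end{align*}
The following calculation is that of \cite{LW}. By \eqref{degraded},
\[
K''(\xi)=\frac{A_y}{\xi+\lambda_y/A_y}-\frac{A_z}{\xi+\lambda_z/A_z}>0\qquad(\xi>0).
\]
Thus $G$ is continuous and strictly concave on $[0,1]$, and it vanishes at both endpoints. Its maximizer $\alpha^*$ lies in $(0,1)$ and is the only solution of $K'(\alpha)=K(1)-K(0)$. Since $\phi_u'=A_u(1+\ln a_u)$, exponentiating this equation gives \eqref{alpha}. Moreover $G(\alpha^*)=K(0)+\alpha^*K'(\alpha^*)-K(\alpha^*)$, which is \eqref{Cs} because $\alpha\phi_u'(\alpha)-\phi_u(\alpha)=A_u\alpha-\lambda_u\ln a_u(\alpha)$. Hence
\begin{equation}\label{max}
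C_s=G(\alpha^*)=\max_{0\le\alpha\le1}G(\alpha).
\end{equation}

\textbf{Tools:} We use the textbook properties of Poisson processes with deterministic rates \cite{Kingman}. From information theory we use Fano's inequality, the chain rule, data processing, and the identity
\begin{equation}\label{golden}
\E\,D(P_{W|V}\|Q)=I(V;W)+D(P_W\|Q),
\end{equation}
where $D$ is relative entropy and $Q$ is any probability law. These hold on general alphabets \cite{PW}. Both directions of the proof start from the following classical computation.

\begin{lemma}\label{lem:density}
Fix a receiver $u$ and $\alpha\in(0,1]$, and put $r(\xi)=a_u(\xi)/a_u(\alpha)$. For every waveform $x$, the density of $P^u_x$ with respect to $P^u_\alpha$, at a path with arrival times $t_1<\dots<t_N$, is
\begin{equation}\label{density}
\exp\Big(-A_u\int_0^T(x(t)-\alpha)\,dt\Big)\prod_{k=1}^N r(x(t_k)),
\end{equation}
and
\begin{equation}\label{KL}
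D(P^u_x\|P^u_\alpha)=\int_0^T\big[\phi_u(x(t))-\phi_u(\alpha)-\phi_u'(\alpha)(x(t)-\alpha)\big]\,dt .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f(t)=a_u(x(t))$ and $c=a_u(\alpha)>0$. The ordered arrival times of a Poisson process of rate $f$ have density $e^{-\int f}\prod_k f(t_k)$. Dividing by the same expression for rate $c$ gives \eqref{density}. Now take logarithms and use $\E\sum_k g(t_k)=\int fg$ with $g=\ln(f/c)$, which is legitimate because $fg$ is bounded. The result is $\int[f\ln(f/c)-f+c]$, which is \eqref{KL}.
\end{IEEEproof}

\section{Achievability of $C_s$}
We first describe the waveforms and record the two properties of them that we need.

\textbf{Independent waveforms:} Fix $\alpha\in(0,1)$ and an integer $n\ge1$. Start from the single interval $[0,T]$. At step $i=1,\dots,n$, cut every current interval into a left and a right piece with lengths in the ratio $\alpha:(1-\alpha)$. Let $x_i$ equal $1$ on the left pieces and $0$ on the right pieces. If $\tau$ is uniform on $[0,T]$, then $x_1(\tau),\dots,x_n(\tau)$ are independent Bernoulli$(\alpha)$ variables.

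Fix a receiver $u$. Let $\E_i$ denote expectation under $P^u_{x_i}$, and let $L_j=dP^u_{x_j}/dP^u_\alpha$. Each waveform has time average $\alpha$, so \eqref{density} reduces to
\begin{equation}\label{L}
L_j=\prod_k r(x_j(t_k)).
\end{equation}
Note that $L_i>0$ almost surely when $x_i$ is sent.

\begin{lemma}\label{lem:code}
At either receiver $u$, for $j\ne i$ and $|s|<1$,
\begin{equation}\label{key}
\E_i[L_j\mid L_i]=1\qquad\text{and}\qquad \E_i[L_i^s]=e^{T\psi_u(s)},
\end{equation}
where $\psi_u$ does not depend on $T$, $n$ or $i$, and $\psi_u(s)=sR_u(\alpha)+O(s^2)$ as $s\to0$.
\end{lemma}
\begin{IEEEproof}
For $b\in\{0,1\}$, let $N_b$ count the arrivals in $\{t:x_i(t)=b\}$, so that $L_i=r(0)^{N_0}r(1)^{N_1}$. When $x_i$ is sent, the rate is constant on each of these two sets. Given $(N_0,N_1)$, the unordered arrivals are therefore independent and uniform on their respective sets. On either set, $x_j$ equals $1$ for exactly a fraction $\alpha$ of the time. So the factors of \eqref{L} are conditionally independent, each with mean $\alpha r(1)+(1-\alpha)r(0)=1$. Hence $\E_i[L_j\mid N_0,N_1]=1$, which gives the first identity.

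The counts $N_b$ are independent Poisson variables with means $Tp_ba_u(b)$, where $p_1=\alpha$ and $p_0=1-\alpha$. Their generating functions give the second identity with
\[
\psi_u(s)=\sum_b p_b\,a_u(b)\big(r(b)^s-1\big).
\]
If $\lambda_u=0$, then $N_0=0$ and the term $b=0$ is omitted. Finally, $\psi_u$ is smooth, $\psi_u(0)=0$, and $\psi_u'(0)=\sum_b p_ba_u(b)\ln r(b)=R_u(\alpha)$.
\end{IEEEproof}

\textbf{Encoding:} Take $n=MJ$ and split $\{1,\dots,n\}$ into sets $B_1,\dots,B_M$ of size $J$. To send $m$, draw $i$ uniformly from $B_m$ and transmit $x_i$.

\textbf{Decoding:} The legitimate receiver chooses an index $\hat\imath$ with the largest likelihood ratio and outputs the $m$ for which $\hat\imath\in B_m$.

\begin{theorem}\label{thm:direct}
Let $\alpha\in(0,1)$, and suppose that $\frac1T\ln M\to\rho$ and $\frac1T\ln J\to\rho'$ as $T\to\infty$, where
\begin{equation}\label{rates}
\rho+\rho'<R_y(\alpha),\qquad \rho'>R_z(\alpha).
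\end{equation}
Then $\Pr(\hat\imath\ne i)$ and $I(U;Z)$ tend to zero exponentially in $T$. In particular, every rate $0\le R_s<C_s$ is achievable.
\end{theorem}
\begin{IEEEproof}
Let $0<s<1$.

\textbf{Analysis of the error probability:} Apply Lemma~\ref{lem:code} with $u=y$. If $x_i$ is sent, an error requires $\sum_{j\ne i}L_j\ge L_i$. By Markov's inequality and \eqref{key}, this event has conditional probability at most $\min\{1,n/L_i\}\le(n/L_i)^s$ given $L_i$. Therefore
\begin{equation}\label{error}
P_e\le\Pr(\hat\imath\ne i)\le (MJ)^s\,e^{T\psi_y(-s)}.
\end{equation}

\textbf{Analysis of the leakage:} Apply Lemma~\ref{lem:code} with $u=z$. Given $U=m$, the path $Z$ has density $\frac1J\sum_{j\in B_m}L_j$ with respect to $P^z_\alpha$. Jensen's inequality conditional on $L_i$, together with \eqref{key}, yields
\[
D(P_{Z|U=m}\|P^z_\alpha)
=\frac1J\sum_{i\in B_m}\E_i\ln\Big(\frac1J\sum_{j\in B_m}L_j\Big)
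\le\frac1J\sum_{i\in B_m}\E_i\ln\Big(1+\frac{L_i}{J}\Big).
\]
For $v\ge0$ we have $s\ln(1+v)\le\ln(1+v^s)\le v^s$. Averaging over $m$ and using \eqref{golden}, we get
\begin{equation}\label{leak}
I(U;Z)\le \frac1s\,J^{-s}\,e^{T\psi_z(s)}.
\end{equation}

The right sides of \eqref{error} and \eqref{leak} have exponential growth rates
\[
s\big(\rho+\rho'-R_y(\alpha)\big)+O(s^2)\qquad\text{and}\qquad s\big(R_z(\alpha)-\rho'\big)+O(s^2).
\]
By \eqref{rates}, both are negative for a small fixed $s$. If $0\le R_s<C_s=R_y(\alpha^*)-R_z(\alpha^*)$, then some $\rho'$ satisfies \eqref{rates} with $\alpha=\alpha^*$ and $\rho=R_s$. Take $M=\lceil e^{\rho T}\rceil$ and $J=\lceil e^{\rho'T}\rceil$.
\end{IEEEproof}

\section{The Converse for the Secrecy Capacity}
We compare an arbitrary code with the constant input that has the same average power.

\begin{lemma}\label{lem:conv}
For any $(M,T)$ code, let $\alpha=\frac1T\E\int_0^TX(t)\,dt$. Then
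\[
I(U;Y)-I(U;Z)\le T\,G(\alpha)\qquad\text{and}\qquad I(U;Y)\le T\,R_y(\alpha).
\]
\end{lemma}
\begin{IEEEproof}
If $\alpha=0$, the input vanishes almost everywhere and all these quantities are zero. Let $\alpha>0$. When \eqref{KL} is averaged over $X$, its linear term disappears. Since $U\to X\to Y$ is a Markov chain, $I(X;Y)=I(U;Y)+I(X;Y|U)$, and likewise for $Z$. So \eqref{golden} gives
\begin{align}
\E\int_0^T\big[\phi_y(X(t))-\phi_y(\alpha)\big]dt&=I(U;Y)+I(X;Y|U)+D(P_Y\|P^y_\alpha),\label{idY}\\
\E\int_0^T\big[\phi_z(X(t))-\phi_z(\alpha)\big]dt&=I(U;Z)+I(X;Z|U)+D(P_Z\|P^z_\alpha).\label{idZ}
\end{align}
The left sides are finite and the terms on the right are nonnegative, so every term is finite.

No term involves $Y$ and $Z$ jointly, so we may take $Z$ to be produced from $Y$ by the transformation of Lemma~\ref{lem:deg}. The same transformation carries $P^y_\alpha$ to $P^z_\alpha$. By data processing,
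\begin{equation}\label{dpi}
I(X;Z|U)\le I(X;Y|U),\qquad D(P_Z\|P^z_\alpha)\le D(P_Y\|P^y_\alpha).
\end{equation}
Subtracting \eqref{idZ} from \eqref{idY} now gives
\[
I(U;Y)-I(U;Z)\le\E\int_0^T\big[K(X(t))-K(\alpha)\big]dt\le T\,G(\alpha),
\]
where the last step uses the convexity bound $K(\xi)\le\xi K(1)+(1-\xi)K(0)$. The second claim follows from \eqref{idY} and the same bound for the convex function $\phi_y$.
\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:conv}
No rate above $C_s$ is achievable.
\end{theorem}
\begin{IEEEproof}
Fano's inequality, Lemma~\ref{lem:conv} and \eqref{max} show that every code satisfies
\[
(1-P_e)\ln M\le\ln2+I(U;Y)\le\ln2+I(U;Z)+TC_s .
\]
If \eqref{def} holds with $\epsilon<1$, then $(1-\epsilon)(R_s-\epsilon)\le C_s+\epsilon+\frac{\ln2}{T}$. Let $T\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

Theorems~\ref{thm:direct} and \ref{thm:conv} complete the proof of Theorem~\ref{thm:main}.

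\section{Rate-Equivocation Region}
The estimates above are not restricted to $\alpha=\alpha^*$, so they also give the full tradeoff between rate and secrecy.

\begin{definition}
A pair $(R,d)$ of nonnegative numbers is \emph{achievable} if, for each $\epsilon>0$ and every large enough $T$, some $(M,T)$ code with $M\ge2$ satisfies $\frac1T\ln M\ge R-\epsilon$, $P_e\le\epsilon$ and $H(U|Z)/H(U)\ge d-\epsilon$.
\end{definition}

\begin{theorem}[Laourine and Wagner \cite{LW}]
Under the assumptions of Theorem~\ref{thm:main}, $(R,d)$ is achievable if and only if, for some $\alpha\in[0,1]$,
\[
Rd\le G(\alpha),\qquad R\le R_y(\alpha),\qquad d\le1 .
\]
\end{theorem}

\subsection{Direct result}
If $R=0$, use the codes of Theorem~\ref{thm:direct} at any positive rate below $C_s$. If $R>0$, then $0<\alpha<1$ and $\gamma=\min\{R,G(\alpha)\}>0$. For $0<\delta<\gamma/2$, use the code of Section III with
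\[
M=\lceil e^{(\gamma-2\delta)T}\rceil,\qquad J=J_1J_2,\qquad
J_1=\lceil e^{(R-\gamma)T}\rceil,\qquad J_2=\lceil e^{(R_y(\alpha)-R+\delta)T}\rceil .
\]
Then $\rho+\rho'=R_y(\alpha)-\delta$ and $\rho'\ge R_z(\alpha)+\delta$, so \eqref{rates} holds. Write the position of $i$ within $B_U$ as a pair $(V_1,V_2)$, where $V_k$ takes $J_k$ values, and regard $(U,V_1)$ as the message. Its rate tends to $R-2\delta$, and it is decoded reliably because $i$ is. Also
\[
\frac{H(U,V_1|Z)}{H(U,V_1)}\ge\frac{\ln M-I(U;Z)}{\ln(MJ_1)}\longrightarrow\frac{\gamma-2\delta}{R-2\delta}.
\]
As $\delta\to0$, this limit tends to $\gamma/R\ge d$.

\subsection{Converse}
Take a code as in the definition, with $\alpha$ as in Lemma~\ref{lem:conv}. We have $H(U|Z)=H(U|Y)+I(U;Y)-I(U;Z)$. Fano's inequality and that lemma therefore give
\[
(d-2\epsilon)\ln M\le\ln2+T\,G(\alpha),\qquad (1-\epsilon)\ln M\le\ln2+T\,R_y(\alpha).
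\]
Let $\epsilon\to0$ and $T\to\infty$ along a sequence of codes whose values of $\alpha$ converge in $[0,1]$. Since $G$ and $R_y$ are continuous and nonnegative, the limit point satisfies $Rd\le G(\alpha)$ and $R\le R_y(\alpha)$. Finally, $d\le1$ because $H(U|Z)\le H(U)$. \hfill$\blacksquare$

\section{Conclusion and Discussion}
The secrecy capacity and the rate-equivocation region of the degraded, peak-limited Poisson wiretap channel both follow from the likelihood ratio \eqref{density}. The direct part rests on the identities \eqref{key}, and the converse on the difference of \eqref{idY} and \eqref{idZ}.

The converse assumes only $I(U;Z)=o(T)$, while the explicit code makes $I(U;Z)$ exponentially small. The capacity is thus the same under weak and strong secrecy, in agreement with the random-coding exponents of \cite{HES}.

Like Wyner's waveforms, ours switch extremely fast and rely on the absence of a bandwidth constraint. The converse uses degradedness to obtain \eqref{dpi}, so we have not reproved the extension to more capable channels in \cite{SW}. A direct proof of \eqref{dpi} from the convexity of $K$ alone would carry the argument over to that class.

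\end{document}
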